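# Estimating the rank of a sparsely observed matrix with the Bethe Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion algorithms usually need the rank as an input. Saade, Krzakala and Zdeborová (2015) proposed to estimate it by the number of negative eigenvalues of a weighted Bethe Hessian. They predicted that $C(r)\,r\sqrt{nm}$ entries suffice for a random $n\times m$ matrix of rank $r$, with $C(r)$ close to one. We prove this prediction, counting eigenvalues below a cutoff that tends to zero. For Gaussian factors and $r\ge2$, the method does not overestimate the rank, it finds the rank from $\varepsilon\sqrt{nm}$ entries whenever $\varepsilon>r+3$, and at the spin-glass temperature its threshold is $r+2+O(1/r)$. For symmetric i.i.d. factors with six moments, $\varepsilon\ge r+O(1)$ suffices. The main tool is a lower bound on the Bethe Hessian that allows unbounded entries and holds on both sides of the spin-glass transition.

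## 1. Introduction

Recovering a low-rank matrix from a sample of its entries is a basic problem in machine learning [4]. In the standard random model, $M_{ij}=x_i\cdot y_j$ for independent vectors $x_1,\dots,x_n,y_1,\dots,y_m\in\mathbb R^r$, and each entry is revealed with probability $\varepsilon/\sqrt{nm}$. Factorization methods need to know $r$, and they need a starting point correlated with $M$. Both are hardest to obtain when $\varepsilon$ is a constant, so that a typical row has a bounded number of observations.

Several spectral methods address this regime. The trimmed singular value decomposition of [9] works when $\varepsilon$ is sufficiently large. Weighted non-backtracking matrices give explicit thresholds [2, 15]. These contain a term proportional to the largest entry of $M$, and therefore diverge for Gaussian factors. The algorithm MaCBetH of [13] treats the observed entries as couplings of an Ising model and counts the negative eigenvalues of its Bethe Hessian. A non-rigorous calculation in [13] predicts that this count equals $r$ once $\varepsilon>C(r)r$.

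Rigorous results on such counts have so far concerned the number of communities in an unweighted graph. They cover growing degrees [11], bounded degrees [12, 16], and recently all mean degrees above one [7, 8]. The extension to matrix completion is proposed in [16], and we are not aware of a proof of the prediction in [13].

Three difficulties are specific to matrix completion. First, the method applies $\tanh$ to each entry, which destroys the low rank. Second, the entries of the Hessian are exponential in the data and can have infinite mean. Third, the default temperature of [13] lies beyond the spin-glass transition. The arguments of [12, 16] use the Ihara–Bass formula to match negative eigenvalues with non-backtracking outliers, and beyond the transition this would require control of real eigenvalues inside the non-backtracking bulk.

This paper proves the prediction, including for the default temperature, and shows that the eigenvectors yield an estimate correlated with $M$. It also shows that the prediction fails for some factor distributions. As in [11], we write the Hessian as an almost nonnegative matrix minus a low-rank one and apply the min-max principle. The new step is the proof of nonnegativity. We reveal the entries one at a time and show that, after centering, they push the spectrum away from a barrier just below zero.

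## 2. Preliminaries

Throughout, $r$ and $\varepsilon$ are fixed, $m/n\to\alpha\in(0,\infty)$, and $N=n+m$. The $x_i$ and $y_j$ are independent copies of independent vectors $x,y\in\mathbb R^r$ with finite second moments. We assume that $\xi=x\cdot y$ is not almost surely zero. Entries are revealed independently. "With high probability" means with probability tending to one.

### 2.1. The weighted Bethe Hessian

View the rows and columns as the $N$ vertices of a bipartite graph. Let $J$ be the symmetric $N\times N$ matrix that holds the revealed entries and is zero elsewhere. For an inverse temperature $\beta>0$, the Bethe Hessian [13, 17] is

$$H(\beta)_{ij}=\Big(1+\sum_k\sinh^2(\beta J_{ik})\Big)\delta_{ij}-\tfrac12\sinh(2\beta J_{ij}).$$

For a pair $e=\{i,j\}$, let $U_e$ be the $N\times2$ matrix with columns $e_i,e_j$. Then $H(\beta)=I+\sum_eU_e\,h(\beta J_e)\,U_e^T$, where

$$h(t)=\frac{e^{-2tR}-I}{2}=\frac{w^2I-wR}{1-w^2},\qquad R=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad w=\tanh t. \tag{2.1}$$

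The quadratic form of $h(t)$ at $(z_i,z_j)$ equals

$$\frac{(z_i-wz_j)^2}{1-w^2}-z_i^2. \tag{2.2}$$

### 2.2. The limiting operators

A square integrable kernel $g(x\cdot y)$ defines an integral operator between the $L^2$ spaces of $x$ and $y$. Denote its norm by $\|g(\xi)\|_{\rm op}$. It is at most $(\mathbb E g(\xi)^2)^{1/2}$.

For each $k$, the $k$th singular value of the matrix $(g(M_{ij}))/\sqrt{nm}$ converges in probability to that of this operator. To see this, approximate the kernel in $L^2$ by a finite sum of products and use the law of large numbers.

Let $\sigma_1(\beta)\ge\sigma_2(\beta)\ge\cdots$ be the singular values of the kernel $\tanh(\beta\xi)$, and put

$$v(\beta)=\mathbb E\tanh^2(\beta\xi)=\sum_k\sigma_k(\beta)^2,\qquad \lambda(\beta)=\|\tanh^2(\beta\xi)\|_{\rm op}.$$

Both functions are continuous and strictly increasing, and $v\le\lambda$. When they exist, define $\beta_{SG}\le\beta_*$ by

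$$\varepsilon\lambda(\beta_{SG})=1,\qquad \varepsilon v(\beta_*)=1.$$

The value $\beta_{SG}$ is the spin-glass transition. In this notation, the condition for detection predicted in [13] is $\varepsilon\sigma_1(\beta_{SG})>1$.

## 3. Spectral estimates of the rank

Set $\eta_N=1/\log\log N$, and let $\hat r(\beta)$ be the number of eigenvalues of $H(\beta)$ below $-\eta_N$. The cutoff in [13] is zero. Since the bulk of the spectrum can touch zero, we use a vanishing negative cutoff, as [16] does for graphs.

The default choice of [13] is the solution $\hat\beta$ of

$$\sum_{i<j}\tanh^2(\hat\beta J_{ij})=\sqrt{nm}.$$

By monotonicity and the law of large numbers, $\hat\beta\to\beta_*$ in probability. That paper also suggests tuning $\beta$ to maximize the count, which we do over $\beta\le\hat\beta$. This gives three estimates.

| Method | Estimate | Computed from the data alone |
|---|---|---|
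| Ideal | $\hat r(\beta_{SG})$ | no |
| Default | $\hat r(\hat\beta)$ | yes |
| Tuned | $\hat r_{\max}=\max_{0<\beta\le\hat\beta}\hat r(\beta)$ | yes |

Split each of the $\hat r(\beta)$ orthonormal eigenvectors into its row part $\hat x_k$ and its column part $\hat y_k$, and let $\hat M=\sum_k\hat x_k\hat y_k^T$. We say that the method *succeeds at* $\beta$ if there is a constant $c>0$ such that, with high probability,

$$\hat r(\beta)=r\qquad\text{and}\qquad\langle\hat M,M\rangle> c\,\|\hat M\|_F\|M\|_F .$$

## 4. Consistency

The first result identifies what the Bethe Hessian counts, for any factor distribution.

**Theorem 4.1 (Limit of the count).** *Let $\beta_N\to\beta>0$ in probability, where $\beta_N$ may depend on the data. Suppose that $k$ of the numbers $\varepsilon\sigma_j(\beta)$ exceed one and that none equals one. Then $\hat r(\beta_N)\le k$ with high probability. If $\varepsilon\lambda(\beta)\le1$, then $\hat r(\beta_N)=k$ with high probability.*

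The number $k$ need not be the rank. Take $r=1$, any $k$, and a small $s>0$. Let $x,y$ be symmetric, with

$$\mathbb P(|x|=s^i)=s^{k+1-i},\qquad \mathbb P(|y|=s^{-j})=s^j,\qquad 1\le i,j\le k,$$

and the remaining mass at zero. The nonzero $\sigma_j(1)$ are the singular values of $s^{(k+1)/2}$ times the matrix $\big(s^{(j-i)/2}\tanh(s^{i-j})\big)_{i,j}$. As $s\to0$, that matrix tends to $\tanh(1)I_k$, and its analogue for $\tanh^2$ tends to $\tanh^2(1)I_k$. Choose $\varepsilon=1/\lambda(1)$, so that $\beta_{SG}=1$. Then $\varepsilon\sigma_k(1)\to1/\tanh(1)>1$. So a rank-one matrix with bounded symmetric factors can have $\hat r(\beta_{SG})=k$.

For Gaussian factors this does not happen at any sampling rate.

**Theorem 4.2 (Gaussian factors).** *Let $x,y$ be standard Gaussian, $r\ge2$ and $\varepsilon>1$.*

*(a) With high probability $\hat r_{\max}\le r$. If $\varepsilon<r$, then $\hat r_{\max}=0$ with high probability.*

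*(b) If $\varepsilon\sigma_1(\beta_{SG})>1$, the method succeeds at $\beta_{SG}$, and $\hat r_{\max}=r$ with high probability. If $\varepsilon\sigma_1(\beta_{SG})<1$, then $\hat r(\beta_{SG})=0$ with high probability.*

*(c) The first case of (b) holds when $\varepsilon>r+3$, and the second when $\varepsilon<r$. For an absolute constant $C$, the first also holds when $\varepsilon>r+2+C/r$, and the second when $\varepsilon<r+2-C/r$.*

Thus the predicted condition is correct, and $1\le C(r)\le1+3/r$. The tuned estimate is consistent under that condition without knowledge of $\beta_{SG}$.

For Gaussian factors $\beta_*>\beta_{SG}$, so the default temperature needs a separate argument. The next theorem shows that it costs at most an additive constant, for a wider class of factors.

**Assumption 4.1.** The coordinates of $x$ are i.i.d., and so are those of $y$. Both laws are symmetric, with variance one and sixth moment at most $\kappa$.

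**Theorem 4.3 (The default temperature).** *Under Assumption 4.1 there is $C_0=C_0(\alpha,\kappa)$ with the following property. For all $r\ge1$ and $\varepsilon\ge r+C_0$, the method succeeds at $\hat\beta$ and at $\beta_{SG}$, and $\hat r_{\max}=r$ with high probability.*

All the upper bounds come from Theorem A.1 in Appendix A. That theorem needs no factor model, so it also applies to deterministic matrices, noisy entries and non-uniform sampling.

## 5. Discussion

For a square matrix with Gaussian factors, the Bethe Hessian detects the rank from about $r+2$ entries per row. This is roughly half of the $2r$ parameters per row when $r$ is large. Three finer questions remain open: whether the cutoff can be exactly zero, whether $\varepsilon\sigma_1(\beta_{SG})$ crosses one only once within the window of Theorem 4.2(c), and where exactly the threshold of the default estimate lies. Our lower bounds on $\varepsilon$ concern this method only.

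## Appendix A. Proof of Theorem 4.1

The proof rests on two results. The first excludes spurious negative eigenvalues. For unweighted block models, their absence beyond the transition was predicted in [6].

**Theorem A.1 (Lower bound on the Hessian).** *Fix $d\ge2$. Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries above it, such that*

$$\mathbb P(J_{ij}\ne0)\le d/N,\qquad \sum_{i,j}\mathbb E|J_{ij}|\le dN.$$

*Put $W(\beta)_{ij}=\mathbb E\tanh(\beta J_{ij})$. Let $K$ be a deterministic symmetric matrix whose columns have norm at most $N^{-1/4}$. With probability $1-o(1)$, at a rate depending only on $d$, every $\beta\in(0,d]$ with $W(\beta)-K\preceq I$ satisfies*

$$H(\beta)+K\succeq-\eta_NI.$$

We apply this conditionally on the factors. Its assumptions on $J$ then hold with high probability for a large constant $d$. The matrix $W(\beta)$ has off-diagonal block $\varepsilon(\tanh(\beta M_{ij}))/\sqrt{nm}$, and with high probability it is Lipschitz in $\beta$ with a bounded constant.

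The second result produces negative eigenvalues. Let $\Omega$ be the disjoint union of two copies of $\mathbb R^r$. Give it the measure $\nu$ equal to $\alpha^{-1/2}$ times the law of $x$ on the first copy and $\alpha^{1/2}$ times the law of $y$ on the second. Norms of functions refer to $L^2(\nu)$. For fixed $\beta$ and bounded $g$, put

$$(\mathcal A_gf)(\omega)=\varepsilon\int g(\beta\,\omega\cdot\omega')f(\omega')\,\nu(d\omega'),$$

where $\omega'$ ranges over the copy opposite to $\omega$. Write $w=\tanh$. The nonzero eigenvalues of $\mathcal A_w$ are the nonzero numbers $\pm\varepsilon\sigma_j(\beta)$, and $\|\mathcal A_{w^2}\|=\varepsilon\lambda(\beta)$.

**Theorem A.2 (Negative directions).** *Let $\beta_N\to\beta>0$ in probability, and choose $t_0$ with $\varepsilon^2\,\mathbb P(|\beta\xi|>t_0)\le1/4$. Suppose that every nonzero $f$ in a $k$-dimensional subspace $F\subset L^4(\nu)$ satisfies*

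$$\langle f,\mathcal A_wf\rangle>\|f\|^2+32\cosh^2(t_0)\,(\varepsilon\lambda(\beta)-1)_+\,\|1\|\,\|f^2\|. \tag{A.1}$$

*Then there is $c>0$ such that, with high probability, $H(\beta_N)$ has at least $k$ eigenvalues below $-c$.*

*Proof of Theorem 4.1.* Let $K=W(\beta)\Pi$, where $\Pi$ is the spectral projection of $W(\beta)$ on $(1,\infty)$. The columns of $K$ are no longer than those of $W(\beta)$, which have norm $O(N^{-1/2})$. By Section 2.2, with high probability $K$ has rank $k$ and $W(\beta)-K\preceq(1-c)I$ for a constant $c>0$. Hence $W(\beta_N)-K\preceq I$. Theorem A.1 and the min-max principle give $\hat r(\beta_N)\le k$.

If $\varepsilon\lambda(\beta)\le1$, apply Theorem A.2 to the span of the top $k$ eigenfunctions of $\mathcal A_w$. These are bounded because the kernel is bounded. ∎

### A.1. The lower bound on the Hessian

We use a moving barrier, an idea from [1] that was applied to random updates in [14]. Constants depend only on $d$, and $N$ is large. Set

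$$\eta=\eta_N/4,\qquad p=\lceil(\log\log N)^2\rceil,\qquad\Gamma=N^{3/p},\qquad \ell=\lfloor c_0\log N\rfloor .$$

The letter $L$ denotes a factor of size at most $\exp((\log\log N)^C)$, which may change between lines. Note that $L^p$ is again such a factor, that $L=o(\Gamma)$, and that $\Gamma=N^{o(\eta)}$.

The edges of our graph are the pairs with $J_e\neq0$. An edge is *light* if $|J_e|\le\Delta$ and both endpoints have degree at most $\Delta$. The graph is *good* if:

1. all degrees are at most $\log N$;
2. every ball of radius $2\ell+1$ has at most $N^{1/10}$ vertices and at most one cycle, and at most $N^{1/2}$ vertices have a cycle in their ball of this radius;
3. every path with $\ell$ edges has at least $\ell/2$ light edges.

Deleting edges preserves goodness. We need four lemmas, proved at the end of this subsection.

**Lemma A.3.** *For suitable constants $c_0$ and $\Delta$, the graph is good with probability $1-o(1)$.*

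For the next three lemmas, fix a good graph and $\beta\le d$. Let $t_e$ be $\beta J_e$ clipped to $[-\log\log N,\log\log N]$, and let $\tilde H=I+\sum_eU_eh(t_e)U_e^T$. Let $Q$ be symmetric with columns of norm at most $2N^{-1/4}$, and let $\zeta\in[2\eta,3\eta]$. Assume that

$$Z=\tilde H+Q+\zeta I\succ0,\qquad G=Z^{-1},\qquad\|G\|\le\Gamma.$$

Write $B(i)$ for the ball of radius $\ell$ around $i$. A non-edge $e=\{i,j\}$ is *admissible* if the graph induced on $B(i)\cup B(j)$, with $e$ added, has at most one cycle. For such $e$ and $0<|t|\le\log\log N$, put

$$G_e=U_e^TGU_e,\qquad T=(I+h(t)G_e)^{-1}h(t).$$

**Lemma A.4.** *(a) For every $i$, the spectral measure of $G$ at $e_i$ gives mass at most $\Gamma^{-3}$ to $(1/\eta,\infty)$.*

*(b) If $B(i)$ is a tree, then $G_{ii}\le1-\eta$.*

*(c) If $e$ is admissible, then $Z+U_eh(t)U_e^T\succ0$, the matrix $T$ is well defined, and $\|T\|\le L$.*

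**Lemma A.5.** *Let $e=\{i,j\}$ be admissible. If $G_{jj}\le1$, then $T_{ii}\ge0$. If $G_e\prec I$, then $T+\tanh(t)R\succeq0$.*

**Lemma A.6.** *Let $e=\{i,j\}$ be admissible and $G'=(Z+U_eh(t)U_e^T)^{-1}$. Then*

$$\operatorname{tr}G'^p-\operatorname{tr}G^p\le-p\operatorname{tr}(G^{p+1}U_eTU_e^T)+L\big(1+(G^p)_{ii}+(G^p)_{jj}\big).$$

*Proof of Theorem A.1.* Fix $\beta$, put $\tilde W_{ij}=\mathbb E\tanh t_{ij}$, and suppose that $\tilde W-K\preceq(1+\eta)I$. We first prove

$$\mathbb P\big(\text{the graph is good and }\tilde H+K+3\eta I\not\succ0\big)\le1/N. \tag{A.2}$$

*The process.* Give each edge an independent uniform arrival time in $[0,1]$. Let $\tilde H_s$ be built from the edges that have arrived by time $s$. Let $\mu_e$ be the law of $J_e$ restricted to nonzero values, with total mass $\pi_e\le d/N$. An absent pair $e$ arrives at time $s$ with rate measure $\mu_e/(1-s\pi_e)$. Define

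$$Z_s=\tilde H_s+K-(1-s)\tilde W+(2+s)\eta I,\qquad\Phi_s=\operatorname{tr}Z_s^{-p}.$$

Then $Z_0\succeq\eta I$, so $\Phi_0\le LN$. Also $Z_1=\tilde H+K+3\eta I$.

Let $\tau$ be the first time at which the graph is not good or $\Phi_s\ge N^3$, with $\tau=1$ if there is no such time. The arrival of a non-admissible pair violates condition 2, and in that case we set $\Phi_\tau=0$.

Before $\tau$ we have $Z_s\succ0$ and $\|Z_s^{-1}\|\le\Gamma$. Indeed, admissible arrivals preserve positivity by Lemma A.4(c), and between arrivals no eigenvalue can reach zero while $\Phi_s<N^3$. So the lemmas apply, with $Q=K-(1-s)\tilde W$.

*The drift.* Between arrivals, $\Phi_s'=-p\operatorname{tr}(G^{p+1}(\tilde W+\eta I))$. Non-admissible arrivals decrease $\Phi$. By Lemma A.6, the drift of $\Phi$ before $\tau$ is therefore at most

$$-p\operatorname{tr}\big(G^{p+1}(Y+\eta I)\big)+L(N+\operatorname{tr}G^p),\qquad Y=\tilde W+\sum_{e\text{ admissible}}\int\frac{U_eTU_e^T}{1-s\pi_e}\,d\mu_e. \tag{A.3}$$

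Call a pair *regular* if it is admissible and $G_e\prec I$. By Lemma A.4(b), a pair $\{i,j\}$ is regular unless its endpoints are within distance $2\ell+1$, one of $B(i),B(j)$ has a cycle, or $|G_{ij}|\ge\eta$. Since $\sum_jG_{ij}^2\le\Gamma^2$, at most $2N^{3/2}$ pairs are irregular.

For each regular pair, subtract from $Y$ the matrix

$$\int\frac{U_e(T+\tanh(t_e)R)U_e^T}{1-s\pi_e}\,d\mu_e,$$

which is positive semidefinite by Lemma A.5. The remainder has off-diagonal entries of size $O(N^{-2})$ at regular pairs and at most $L/N$ at irregular pairs. So its off-diagonal part has Frobenius norm at most $LN^{-1/4}$. Its diagonal entries are at least $-LN^{-1/2}$, because $T_{ii}<0$ requires $G_{jj}>1$, and this holds for at most $N^{1/2}$ vertices $j$.

It follows that $Y\succeq-\frac\eta2I$, and (A.3) is at most

$$LN+N\max_{u\ge0}\big(Lu^p-\tfrac\eta2u^{p+1}\big)\le LN.$$

Dynkin's formula gives $\mathbb E\Phi_\tau\le LN$, so $\mathbb P(\Phi_\tau\ge N^3)\le1/N$. If the final graph is good and $\Phi_\tau<N^3$, then $\tau=1$ and $Z_1\succ0$. This proves (A.2).

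*Removing the clipping.* The eigenvalues of $h(t)$ are $(e^{\pm2t}-1)/2$, with eigenvectors independent of $t$. Hence $h(\beta J_e)\succeq h(t_e)-(\log N)^{-2}I$. On a good graph this gives $H(\beta)\succeq\tilde H-(\log N)^{-1}I$. Also $\|W(\beta)-\tilde W\|=O((\log N)^{-2})$.

*Uniformity in $\beta$.* Take a geometric grid in $[N^{-2},d]$ with ratio $1+(\log N)^{-5}$. It has $O(\log^6N)$ points. On a good graph, rounding $\beta$ to the grid changes $\tilde H$ and $\tilde W$ by $O(1/\log N)$ in norm. Lemma A.3 and a union bound in (A.2) prove the theorem for $\beta\ge N^{-2}$.

Finally, $\sum|J_{ij}|\le N^{3/2}$ with high probability. For $\beta<N^{-2}$ this gives $\|H(\beta)-I\|+\|W(\beta)\|=O(N^{-1/2})$, and the claim is immediate. ∎

*Proof of Lemma A.3.* The graph is stochastically contained in the Erdős–Rényi graph $G(N,d/N)$. For that graph, conditions 1 and 2 are standard when $c_0$ is small; see [3].

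A path that violates condition 3 has at least $\ell/4$ edges with $|J_e|>\Delta$, or at least $\ell/8$ vertices of degree above $\Delta$.

The matrix $(\mathbb P(J_{ij}\neq0))$ has norm at most $d$. The matrix $(\mathbb P(|J_{ij}|>\Delta))$ has squared Frobenius norm at most $(d/N)(dN/\Delta)$. So the expected number of paths of the first kind is at most $N(2d)^\ell\Delta^{-\ell/8}$.

A path of the second kind touches at least $(\Delta-2)\ell/16$ further edges. The number of such edges is a sum of independent indicators with mean at most $d(\ell+1)$. So the expected number of these paths is at most $Nd^\ell\exp(2d(\ell+1)-(\Delta-2)\ell/16)$.

Both bounds tend to zero for a large constant $\Delta$. ∎

*Proof of Lemma A.4.* A graph with at most one cycle can be oriented so that every vertex has at most one parent. By (2.2), its Bethe Hessian has the quadratic form

$$\sum_{i\text{ without parent}}z_i^2+\sum_{j\text{ parent of }i}\frac{(z_i-w_{ij}z_j)^2}{1-w_{ij}^2}. \tag{A.4}$$

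Let $S$ be a single vertex or an admissible pair, let $B=\bigcup_{i\in S}B(i)$, and let $\tilde H_B$ be the principal submatrix on $B$. Edges leaving $B$ add only nonnegative diagonal terms to it. So (A.4) gives $\tilde H_B\succeq0$. For a pair $S=e$ it also gives $\tilde H_B+U_eh(t)U_e^T\succeq0$.

For $i\in S$ and complex $|z|\le3\eta/2$, put $u_z=(\tilde H_B+\zeta-z)^{-1}e_i$, extended by zero outside $B$. The inverse has norm at most $2/\eta$.

We show that $u_z$ decays by the argument of Combes and Thomas [5]. Let $\phi(j)$ be the least number of light edges on a path from $S$ to $j$. It changes by at most one across a light edge and is constant across other edges. Each vertex has at most $\Delta$ light edges, and their entries in $\tilde H$ are bounded. So for a small constant $c_1$, conjugation by $e^{c_1\eta\phi}$ changes $\tilde H_B$ by at most $\eta/4$ in norm. This gives $\|e^{c_1\eta\phi}u_z\|\le4/\eta$.

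By condition 3, $\phi\ge\ell/2$ at every vertex of $B$ that has a neighbor outside $B$. Moreover $\|\tilde H\|\le L$ and $\|Qu_z\|\le2N^{-1/4}|B|^{1/2}\|u_z\|$. Therefore

$$(Z-z)u_z=e_i+b_z,\qquad\|b_z\|\le N^{-c\eta}\le\Gamma^{-3}. \tag{A.5}$$

(a) Let $P$ be the spectral projection of $Z$ on $(0,\eta)$. On its range, $(Z-z)^{-1}$ has norm at most $2/\eta$ when $|z|=3\eta/2$. Integrate $Pu_z=(Z-z)^{-1}P(e_i+b_z)$ over this circle. The left side is analytic in the disc, so its integral vanishes. This yields $\|Pe_i\|\le3\Gamma^{-3}$, which implies (a).

(b) Root the tree at $i$. Then (A.4) gives $\tilde H_B\succeq e_ie_i^T$. By (A.5) with $z=0$,

$$G_{ii}\le(1+\zeta)^{-1}+\Gamma^{-2}\le1-\eta.$$

(c) Write $h=h(t)$, and let $X_0=U_e^T(\tilde H_B+\zeta)^{-1}U_e$. By (A.5), $\|G_e-X_0\|\le2\Gamma^{-2}$. The matrix $X_0^{-1}+h$ is a Schur complement of $\tilde H_B+U_ehU_e^T+\zeta$, so it is at least $\zeta I$. Hence

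$$(I+hX_0)^{-1}=I-h(X_0^{-1}+h)^{-1}$$

has norm at most $L$. It follows that $\|(I+hX)^{-1}\|\le L$ for every $X$ on the segment from $X_0$ to $G_e$. In particular $\|T\|\le L$.

The matrix $X^{-1}+h$ is nonsingular along this segment, so it stays positive definite. Thus $G_e^{-1}+h\succ0$. This is the Schur complement of $Z+U_ehU_e^T$ on $e$, and the complementary block is unchanged from $Z$. ∎

*Proof of Lemma A.5.* Let $w=\tanh t$. By (2.1), $h^{-1}=-I-R/w$, and $T=(h^{-1}+G_e)^{-1}$. We have $\det h<0$, while $\det(I+hG_e)>0$ by Lemma A.4(c). Hence

$$T_{ii}=\frac{G_{jj}-1}{\det(h^{-1}+G_e)}$$

has a negative denominator, which proves the first claim.

For the second, put $V=I-G_e$, so that $0\prec V\prec I$. The Woodbury identity gives

$$T=-(V+R/w)^{-1}=-wR+w^2R\,(V^{-1}+wR)^{-1}R.$$

The last term is positive definite because $V^{-1}\succ I$ and $|w|<1$. ∎

*Proof of Lemma A.6.* We have $G'=G-GU_eTU_e^TG$. Expand $\operatorname{tr}G'^p$. The terms linear in $T$ give the stated main term. Each of the at most $2^p$ higher terms has the form

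$$\pm\operatorname{tr}\prod_{l=1}^q\big(TU_e^TG^{k_l+1}U_e\big),\qquad q\ge2,\quad k_l\ge1,\quad \sum_lk_l=p.$$

Its modulus is at most $L\prod_la_{k_l+1}$, where $a_k=(G^k)_{ii}+(G^k)_{jj}$.

Let $a_k^+$ be the contribution to $a_k$ from eigenvalues above $1/\eta$. Then $a_{k_l+1}\le L+a_{k_l+1}^+$, so it suffices to bound products of the factors $a_{k_l+1}^+$. A single factor is at most $a_p$, since $k_l+1\le p$. By Lemma A.4(a) and Hölder's inequality,

$$a_{k+1}^+\le\Gamma a_k^+\le\Gamma\cdot\Gamma^{-2(1-k/p)}a_p^{k/p}.$$

So a product of $q'\ge2$ factors is at most $\Gamma^{q'-2(q'-1)}(1+a_p)\le1+a_p$. ∎

### A.2. Construction of negative directions

Our test vectors come from a branching process martingale [10]. Test vectors built on the limiting tree are also used for block models in [8]. Here we shrink the weights of weak edges to keep the variance finite, and round the weights of very strong edges to $\pm1$ to avoid the large entries of $H$.

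*Proof of Theorem A.2.* Since $F$ is finite dimensional, we can fix $\rho>1$ with $\rho\ge\varepsilon\lambda(\beta)$ such that (A.1) still holds with $\rho-1$ in place of $(\varepsilon\lambda(\beta)-1)_+$. Define $\theta\in(0,1)$ by $\theta^{-2}=1+4(\rho-1)$. For a large $t_1>t_0$, let

$$a(t)=\begin{cases}\theta\tanh t,&|t|\le t_0,\\ \tanh t,&t_0<|t|\le t_1,\\ \operatorname{sign}t,&|t|>t_1,\end{cases}\qquad\qquad\gamma=\frac{(a-w)^2}{1-w^2}.$$

Pointwise,

$$a^2\le\theta^2w^2+(1-\theta^2)\mathbf 1_{|t|>t_0}+\mathbf 1_{|t|>t_1},\qquad \gamma\le(1-\theta)^2\cosh^2(t_0)\,w^2+\mathbf 1_{|t|>t_1}.$$

Bound the operators of the indicators by their Hilbert–Schmidt norms. As $t_1\to\infty$, this gives

$$\|\mathcal A_{a^2}\|\le1-\tfrac14(1-\theta^2)+o(1),\qquad\|\mathcal A_\gamma\|\le(1-\theta)^2\rho\cosh^2(t_0)+o(1). \tag{A.6}$$

*The limiting tree.* Mark each vertex by its factor, viewed as a point of $\Omega$. The marked neighborhoods converge in total variation to those of a tree in which the children of a vertex form a Poisson process of intensity $\varepsilon\nu$ on the opposite copy. Neighborhoods of two random vertices are asymptotically independent. Hence bounded local functions satisfy a law of large numbers, when summed over vertices or over edges. An edge sees two conditionally independent trees joined at their roots.

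For $f\in F$, put $f_0=f-\mathcal A_af$. Give each edge the weight $a(\beta\,\omega\cdot\omega')$, and let $a(i,j)$ be the product of the weights along the path from $i$ to $j$. For a finite connected set $S\ni i$ with outer boundary $\partial S$, define

$$X(i,S)=\sum_{j\in S}a(i,j)f_0(\omega_j)+\sum_{j\in\partial S}a(i,j)f(\omega_j).$$

As $S$ runs through the balls around the root, this is a martingale with mean $f(\omega_i)$ given $\omega_i$. By the variance formula for Poisson sums, its conditional second moments satisfy $q_{l+1}=f^2+\mathcal A_{a^2}q_l$. By (A.6), it converges in $L^2$ to a variable $X$ with conditional mean $f$ and conditional second moment

$$q=(I-\mathcal A_{a^2})^{-1}f^2.$$

*The energy.* At the two ends of an edge the limiting values are $X+aX'$ and $X'+aX$, where $X,X'$ come from the two independent trees. By (2.1), the form of $h$ at this pair is

$$(\gamma-a^2)(X^2+X'^2)-2w(1+\gamma)XX'.$$

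The vertices contribute $\langle1,q\rangle=\|f\|^2+\langle1,\mathcal A_{a^2}q\rangle$. So the limiting value of the quadratic form of $H$, divided by $\sqrt{nm}$, is

$$\mathcal E(f)=\|f\|^2-\langle f,\mathcal A_wf\rangle+\langle1,\mathcal A_\gamma q\rangle-\langle f,\mathcal A_{w\gamma}f\rangle.$$

Since $q\ge f^2$, the last two terms sum to at most $2\langle1,\mathcal A_\gamma q\rangle$. By (A.6), this is at most

$$\Big(8\rho\cosh^2(t_0)\frac{(1-\theta)^2}{1-\theta^2}+o(1)\Big)\|1\|\|f^2\|\le\big(32\cosh^2(t_0)(\rho-1)+o(1)\big)\|1\|\|f^2\|.$$

Here we used $1-\theta\le1-\theta^2$ and $\rho(1-\theta^2)\le4(\rho-1)$. Fix $t_1$ so large that the quadratic form $\mathcal E$ is negative definite on $F$.

*Transfer to the finite graph.* Call an edge *strong* if $|\beta J_e|>t_1$. The mean operator of strong edges has norm at most $1/2$, so their clusters in the tree are almost surely finite. Let $S_l(i)$ be the set of vertices reachable from $i$ using fewer than $l$ edges that are not strong. This set is finite.

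By the branching property, $X(i,S_l(i))$ is the conditional expectation of $X$ given the tree on $S_l(i)\cup\partial S_l(i)$. It therefore converges to $X$ in $L^2$ as $l\to\infty$. Applying this to both trees at an edge gives $L^2$ convergence to $X+aX'$ there.

In the finite graph, set $z_i=X(i,S_l(i))$ if $S_l(i)\cup\partial S_l(i)$ induces a tree with at most $D$ vertices and this value has modulus at most $D$. Otherwise set $z_i=0$. This is a bounded local function.

The two ends of a strong edge have the same set $S_l$, so $z_j=\operatorname{sign}(J_{ij})z_i$. At any $\beta'>0$, such an edge contributes $-(1-e^{-2\beta'|J_{ij}|})z_i^2$ to $z^TH(\beta')z$. On these vectors the quadratic form thus has bounded coefficients, which are uniformly Lipschitz in $\beta'$ near $\beta$.

Construct one vector for each element of a basis of $F$. Consider their $k\times k$ matrix under the form $H(\beta_N)/\sqrt{nm}$. Letting $N$, then $D$, then $l$ tend to infinity, this matrix converges to the matrix of $\mathcal E$. Fix $l$ and $D$ for which the limit in $N$ is negative definite. The vectors have squared norm at most $D^2N$, and the min-max principle finishes the proof. ∎

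## Appendix B. Proof of Theorem 4.2

We use two lemmas, proved after the theorem.

**Lemma B.1.** *Under Assumption 4.1, suppose that for each $\beta\in(0,\beta_*]$ there is $c_\beta>0$ with*

$$\varepsilon\|\tanh(\beta\xi)-c_\beta\xi\|_{\rm op}<1.$$

*Then $\hat r_{\max}\le r$ with high probability. If in addition $\beta_N\to\beta\in(0,\beta_*]$ in probability and Theorem A.2 applies with $k=r$, the method succeeds at $\beta_N$.*

**Lemma B.2.** *For Gaussian factors, $r\ge2$ and $\beta>0$, put $c_\beta=\mathbb E[\xi\tanh(\beta\xi)]/r$. Then $\sigma_1=\dots=\sigma_r\ge c_\beta$, and*

$$\|\tanh(\beta\xi)-c_\beta\xi\|_{\rm op}<v,\qquad v<\lambda\le(1+2/r)v,\qquad v-\lambda^2/2\le r\sigma_1^2\le v.$$

*Proof of Theorem 4.2.* For $\beta\le\beta_*$ we have $\varepsilon v\le1$. So Lemma B.2 verifies the hypothesis of Lemma B.1, and $\hat r_{\max}\le r$. If $\varepsilon<r$, then $\varepsilon\sigma_1\le\sqrt{\varepsilon/r}<1$ on $(0,\beta_*]$. Theorem A.1 with $K=0$ then gives $\hat r_{\max}=0$. This proves (a).

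If $\varepsilon\sigma_1(\beta_{SG})>1$, Theorem A.2 applies to the top $r$ eigenfunctions of $\mathcal A_w$. Lemma B.1 gives success at $\beta_{SG}$. Since $\beta_{SG}<\beta_*$, we also get $\hat r_{\max}=r$. The other case of (b) is Theorem 4.1 with $k=0$.

For (c), take $\beta=\beta_{SG}$, so that $\lambda=1/\varepsilon$. Lemma B.2 gives

$$\frac{\varepsilon}{r+2}-\frac1{2r}\le\varepsilon^2\sigma_1^2\le\frac\varepsilon r.$$

The left side exceeds one when $\varepsilon>r+5/2+1/r$, and in particular when $\varepsilon>r+3$.

It remains to treat large $r$ and $r\le\varepsilon\le r+3$. Put $t=\beta\xi$. Then $v$ and $\beta^2r$ are of order $1/r$, and $\mathbb Et^{2k}=O(r^{-k})$ for $k\le3$. Polar coordinates give

$$\mathbb E[|x|^2|y|^2t^{2k}]=(r+2k)^2\,\mathbb Et^{2k}.$$

Use $|x|^2$ and $|y|^2$ as test functions and expand $\tanh^2t=t^2-\frac23t^4+O(t^6)$:

$$\lambda\ge\frac{\mathbb E[|x|^2|y|^2\tanh^2t]}{r(r+2)}=(1+2/r)v+O(r^{-3}).$$

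Also, $c_\beta\xi$ is the best $L^2$ approximation of $\tanh t$ by a multiple of $\xi$. Hence

$$0\le v-r\sigma_1^2\le v-rc_\beta^2\le\mathbb E(\tanh t-t)^2=O(r^{-3}).$$

Together with $\lambda\le(1+2/r)v$, these bounds give $\varepsilon^2\sigma_1^2=\frac{\varepsilon}{r+2}\big(1+O(r^{-2})\big)$. This proves (c). ∎

*Proof of Lemma B.1.* The hypothesis also holds at $\beta=0$, with the constant $1/(2\varepsilon)$. By compactness, finitely many constants $c>0$ serve all $\beta$ in an interval $[0,\beta_*+\delta]$. For each of them, apply Theorem A.1 to

$$K=\frac{c\,\varepsilon}{\sqrt{nm}}\begin{pmatrix}0&M\\M^T&0\end{pmatrix}.$$

The sixth moment bound shows that its columns have norm $O_{\mathbb P}(N^{-1/3})$. By Section 2.2, with high probability each $\beta$ in the interval satisfies $W(\beta)-K\preceq I$, and so $H(\beta)+K\succeq-\eta_NI$, for one of these matrices. Since $K$ has at most $r$ positive eigenvalues, $\hat r(\beta)\le r$.

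If $(\hat x,\hat y)$ is a unit eigenvector with eigenvalue below $-c'$, the same inequality gives

$$2c\,\varepsilon\,\hat x^TM\hat y\ge(c'-\eta_N)\sqrt{nm}.$$

Sum this over the $r$ eigenvectors, and use $\|\hat M\|_F\le r$ and $\|M\|_F^2/(nm)\to r$. ∎

*Proof of Lemma B.2.* We use two observations.

First, the kernels $\tanh(\beta\xi)$ and $\tanh(\beta\xi)-c_\beta\xi$ are orthogonally invariant and odd in $x$. Their singular spaces therefore decompose into spaces of spherical harmonics of odd degree, each of dimension at least $r$. So every nonzero singular value has multiplicity at least $r$. This gives $\sigma_1=\sigma_r$ and $r\sigma_1^2\le v$.

Second, let $S>0$ be random, and let $\varphi\ge0$ be nondecreasing with $\varphi(s)/s$ nonincreasing. Chebyshev's association inequality under the size-biased law gives $\mathbb E[\varphi\psi]\,\mathbb ES\le\mathbb E\varphi\,\mathbb E[S\psi]$ for every nondecreasing $\psi(S)$. Taking $\psi=S$ and then $\psi=\varphi$ yields

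$$\mathbb E[S\varphi]\le\frac{\mathbb ES^2}{\mathbb ES}\,\mathbb E\varphi,\qquad\mathbb E\varphi^2\le\frac{\mathbb ES^2}{(\mathbb ES)^2}(\mathbb E\varphi)^2. \tag{B.1}$$

These bounds apply to mixtures of the functions $\tanh^2(c\sqrt s)$.

Put $v_y=\mathbb E[\tanh^2(\beta\xi)\mid y]$. Gaussian integration by parts gives

$$\mathbb E[x\tanh(\beta\xi)\mid y]=\beta(1-v_y)\,y. \tag{B.2}$$

By (B.1) with $S=|y|^2$, it follows that $c_\beta\ge\beta(1-(1+2/r)v)$. Moreover $\beta rc_\beta=\mathbb E[\beta\xi\tanh(\beta\xi)]>v$. Hence $rc_\beta^2>v-(1+2/r)v^2$, and

$$r\|\tanh(\beta\xi)-c_\beta\xi\|_{\rm op}^2\le v-rc_\beta^2<(1+2/r)v^2\le rv^2.$$

Applying the kernel $\tanh^2(\beta\xi)$ to the constant function gives $\lambda^2\ge\mathbb Ev_y^2>v^2$. This kernel is positive almost everywhere, so its Perron eigenfunction is unique and therefore radial. Thus $\lambda$ is at most the $L^2$ norm of the conditional mean of the kernel given $|x|$ and $|y|$. By (B.1) with $S=|x|^2|y|^2$, that norm is at most $(1+2/r)v$.

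Finally, testing with linear functions gives $\sigma_1\ge c_\beta$, and (B.2) gives

$$r\sigma_1^2\ge\mathbb E[\beta^2|y|^2(1-v_y)^2].$$

Since $\cosh^2t\le e^{t^2}$, we have $1-v_y\ge(1+2\beta^2|y|^2)^{-1/2}$. This rearranges to $\beta^2|y|^2(1-v_y)^2\ge v_y-v_y^2/2$. Taking expectations gives $r\sigma_1^2\ge v-\lambda^2/2$. ∎

## Appendix C. Proof of Theorem 4.3

Here $C$ depends only on $\alpha$ and $\kappa$, and $\varepsilon\ge r+C_0$ with $C_0$ large.

We have $\mathbb E\xi^2=r$ and, by Rosenthal's inequality, $\mathbb E\xi^6\le Cr^3$. Hence $\beta^2r-C\beta^4r^2\le v(\beta)\le\beta^2r$. So $\beta_*$ and $\beta_{SG}$ exist, and $\varepsilon\beta_*^2r\le1+C/\varepsilon$. For $\beta\le\beta_*$,

$$\varepsilon\|\tanh(\beta\xi)-\beta\xi\|_{\rm op}\le\varepsilon\big(\mathbb E(\beta\xi)^6\big)^{1/2}\le C\varepsilon^{-1/2},\qquad\varepsilon^2\,\mathbb P(|\beta\xi|>1)\le C/\varepsilon.$$

Thus Lemma B.1 applies, and we may take $t_0=1$. It remains to verify (A.1) with $k=r$ for $\beta\in[\beta_{SG},\beta_*]$.

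For a symmetric matrix $A$ with $\|A\|_F=1$, we have $\mathbb E(x^TAx)^2\le(\operatorname{tr}A)^2+C\le r+C$, and likewise for $y$. Since $\xi^2=\langle xx^T,yy^T\rangle$, this gives $\lambda(\beta)\le\beta^2\|\xi^2\|_{\rm op}\le\beta^2(r+C)$. Therefore

$$1\le\varepsilon\lambda(\beta)\le\varepsilon\beta^2(r+C)\le1+C/r. \tag{C.1}$$

For $u\in\mathbb R^r$, let $f_u$ equal $\alpha^{1/4}(u\cdot x)/\sqrt2$ on the first copy and $\alpha^{-1/4}(u\cdot y)/\sqrt2$ on the second. These functions form an $r$-dimensional space. For $|u|=1$ we have $\|f_u\|=1$ and $\|1\|\|f_u^2\|\le C$. By (C.1), the right side of (A.1) is at most $1+C/r$.

The joint law of $(x,y)$ is invariant under simultaneous permutations and sign changes of coordinates. So $\mathbb E[xy^T\tanh(\beta\xi)]$ is a multiple of the identity, and

$$\langle f_u,\mathcal A_wf_u\rangle=\frac\varepsilon r\,\mathbb E[\xi\tanh(\beta\xi)]\ge\frac{\varepsilon v}{\beta r}\ge\varepsilon\beta\Big(1-\frac C\varepsilon\Big)\ge\Big(\frac{\varepsilon-C}{r+C}\Big)^{1/2}.$$

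The last step uses (C.1). Since $(r+C)(1+C/r)^2=r+O(1)$ uniformly in $r\ge1$, this exceeds $1+C/r$ when $C_0$ is large. Theorem A.2 and Lemma B.1 complete the proof. ∎
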